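\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\Exp}{{\rm E}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Ad}{{\rm Ad}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calN}{{\cal N}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calX}{{\cal X}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\ft}{\mathfrak t}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{Strong mixing of GARCH sequences with discrete innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a stationary, identifiable GARCH$(p,q)$ sequence with
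$\max(p,q)\ge2$ and positive rational coefficients is strongly mixing with a
geometric rate when its innovations are spread over a sufficiently fine
lattice. The innovations may take only finitely many values. We also obtain a
smooth marginal density and the Bahadur--Kiefer representation with Kiefer's
rate for such innovations. In contrast, a nondegenerate GARCH$(1,1)$ sequence
with discrete innovations is never strongly mixing.
\end{abstract}
\noindent{\bf Keywords:} GARCH sequences, strong mixing, discrete innovations,
spectral gap, Bahadur representation\\
\noindent{\bf Running title:} Mixing and discrete GARCH

\section{Introduction}
The ARCH model of Engle \cite{Engle} and its extension by Bollerslev
\cite{Boll} are a standard description of financial returns. A GARCH$(p,q)$
sequence solves
\begin{equation}\label{garch}
X_t=\sigma_t\varepsilon_t,\qquad
\sigma_t^2=\delta+\sum_{i=1}^p\beta_i\sigma_{t-i}^2+\sum_{j=1}^q\alpha_jX_{t-j}^2,
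\end{equation}
with $\delta>0$, nonnegative coefficients, and independent copies
$\varepsilon_t$ of a random variable $\varepsilon$. We always consider the
stationary solution of Bougerol and Picard \cite{BP}. It exists when the top
Lyapunov exponent $\gamma$ of the associated random matrices is negative, and
$\sigma_t$ is then a function of $\varepsilon_{t-1},\varepsilon_{t-2},\ldots$.
The sequence is {\it strongly mixing} if
$$
\alpha_X(n)=\sup\{|P(E\cap E')-P(E)P(E')|:\
E\in\sigma(X_t,t\le0),\ E'\in\sigma(X_t,t\ge n)\}\to0 .
$$

Mixing gives access to a large body of limit theory, of which sample quantiles
are an example. Let $F$, $f$ and $Q$ be the distribution function, density and
quantile function of $X_1$, and let $F_n$ and $Q_n$ be the empirical versions
of $F$ and $Q$. For i.i.d. observations with a regular density, Kiefer
\cite{Kiefer} proved that
\begin{equation}\label{BK}
\sup_{y_0\le y\le y_1}\big|f(Q(y))(Q(y)-Q_n(y))-(F_n(Q(y))-y)\big|=O_{a.s.}(b_n),
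\end{equation}
where $b_n=n^{-3/4}(\log n)^{1/2}(\log\log n)^{1/4}$, and that this rate is
exact. Babu and Singh \cite{BS} came within a factor $(\log n)^{1/2}$ of it
under geometric strong mixing. Wu \cite{Wu} worked with martingales instead.
Kulik \cite{Kulik} used that method to study (\ref{BK}) for GARCH sequences
whose innovations have a smooth density, and pointed out that mixing is hard to
verify and calls for regularity assumptions.

Indeed, the mixing theorems for (\ref{garch}) known to us require the law of
$\varepsilon$ to have an absolutely continuous component; see
\cite{BFS,FZ,MS} and the survey \cite{Lindner}. The usual reason for expecting
failure without it (cf. \cite[Remark 2.5]{BFS}) is the autoregression with
Bernoulli noise, which is not strongly mixing \cite{Andrews}. For less regular
innovations one turns to approximation by $m$-dependent sequences, as in
\cite{BH}.

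The aim of this paper is to show that the analogy with autoregressions is
correct for GARCH$(1,1)$ and fails for every higher order. For instance, take a
stationary ARCH$(2)$ model with positive rational coefficients, and round its
Gaussian innovations away from zero to sufficiently many binary digits. The
resulting sequence is strongly mixing with a geometric rate, although the
conditional law of $X_n$ given the past is purely atomic for every $n$.

The explanation lies in the group generated by the affine maps that update the
volatility. For GARCH$(1,1)$ this group is solvable, which produces almost
invariant events. For $d=\max(p,q)\ge2$ its Zariski closure contains
$SL_d(\R)\ltimes\R^d$, and we prove that averaging over the maps contracts
rapidly oscillating functions in $L^2(\R^d)$.

We follow the scheme of Bourgain and Gamburd \cite{BG}: non-concentration,
flattening, and a bound on matrix coefficients. The closest earlier results are
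the high frequency spectral gaps for suitably chosen generators of simple Lie
groups \cite{BY,BISG}, and the absolutely continuous stationary measures of
Bourgain \cite{Bourgain} and of Lindenstrauss and Varj\'u \cite{LV}. Here the
generators are prescribed by the model, they are not close to the identity, and
the group is neither compact nor simple. Moreover, the gap has to be strong
enough to overcome the contraction of volume. We obtain this strength from the
denominators of the innovations. The main external tools are the product
theorem of He and de Saxc\'e \cite{HS} and Tao's version \cite{Tao} of the
Balog--Szemer\'edi--Gowers theorem. Both are stated in Section \ref{s.flat}.

In what follows, $C$ and $c$ are positive constants that may change from line
to line. They depend only on the numbers $p,q,M,s,\kappa,k$ of Theorem
\ref{main}, and $N$ is always taken large in terms of these numbers. Constants
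implied by $O(\cdot)$, and the meaning of ``large'' for variables other than
$N$, may depend on the whole model. For functions, $\|\cdot\|$ is the $L^2$
norm. We write $\|\cdot\|_1$ for the $L^1$ norm or the total variation norm.

\section{Statement of results}
We use the following conditions.
\begin{itemize}
\item[(H1)] $\Exp(|\varepsilon|^s+|\varepsilon|^{-s})\le M$.
\item[(H2)] $N$ is a power of a prime, $N\varepsilon$ is integer valued, and
$\max_xP(\varepsilon=x)\le N^{-\kappa}$.
\item[(H3)] The coefficients $\alpha_j,\beta_i$ are rational numbers in
$[1/M,M]$ with a common denominator at most $N^{\kappa/4}$. The polynomials
$\sum_j\alpha_jx^j$ and $1-\sum_i\beta_ix^i$ have no common zero.
\end{itemize}
The last requirement is the usual identifiability condition. The intercept
$\delta$ is any positive real number. Our main result is as follows.

\begin{thm}\label{main}
Let $p\ge0$, $q\ge1$, $\max(p,q)\ge2$, $M\ge1$, $s,\kappa\in(0,1]$, and let
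$k\ge1$ be an integer. There is $N_0$, depending only on these numbers, such
that every stationary GARCH$(p,q)$ sequence satisfying (H1)--(H3) with
$N\ge N_0$ has the following properties.
\begin{itemize}
\item[(a)] $\alpha_X(n)=O(\varrho^n)$ for some $\varrho<1$, and $X_1$ has a
density $f$.
\item[(b)] If $1/M\le|\varepsilon|\le M$, so that $\varepsilon$ takes finitely
many values, then $f\in C^k(\R)$. Moreover, (\ref{BK}) holds whenever
$0<y_0<y_1<1$ and $f>0$ on $[Q(y_0),Q(y_1)]$.
\end{itemize}
\end{thm}

\begin{cor}
Consider a stationary, identifiable GARCH$(p,q)$ model with $\max(p,q)\ge2$ and
positive rational coefficients. Assume that its innovations have a bounded
density and a finite moment of some positive order. Round them away from zero
to multiples of $2^{-j}$. For all large $j$, the resulting model has a
stationary solution, which is strongly mixing with a geometric rate.
\end{cor}
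Indeed, (H1)--(H3) hold for large $N=2^j$ with $\kappa=1/2$ and fixed $s,M$.
The exponent $\gamma$ is the infimum over $n$ of the expected log-norm of a
product of $n$ matrices, divided by $n$. By Fatou's lemma it remains negative
for large $j$.

The restriction on the order cannot be removed.

\begin{thm}\label{one}
Consider a stationary GARCH$(1,1)$ sequence with real coefficients
$\alpha_1>0$, $\beta_1\ge0$. If $\varepsilon$ takes countably many values, all
nonzero, and $\varepsilon^2$ is not constant, then $\alpha_X(n)=1/4$ for all
$n\ge1$.
\end{thm}

\begin{remark}{\rm
The sequences in Theorem \ref{main} are not absolutely regular. Given
$X_t$, $t\le0$, the variable $X_n$ has countably many possible values, while
$F$ is continuous. Thus the theorem cannot be reached by the minorization
arguments used in earlier work.}
\end{remark}

\begin{remark}{\rm
Some fineness of the lattice is needed. Take ARCH$(2)$ with $\delta=1$,
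$\alpha_1=\alpha_2=1/20$, and $|\varepsilon|$ uniform on $\{1,2\}$. Then
$1\le\sigma_t^2\le5/3$, so $X_t$ determines $\sigma_t$. Solving (\ref{garch})
backwards recovers $X_0^2$ from $(X_n,X_{n+1})$, and mixing fails. We do not
compute $N_0$, and we do not know whether Theorem \ref{main} holds for all
positive real coefficients.}
\end{remark}

\section{Proof of the Theorems}
Until Section \ref{s.one} we assume the conditions of Theorem \ref{main}. After
rescaling $X_t$ we may take $\delta=1$.

\subsection{The Markov chain and its group}
Let $d=\max(p,q)$, $\xi_t=\varepsilon_t^2$ and $c_i(z)=\beta_i+\alpha_iz$, where
missing coefficients are zero. Note that $c_i(z)>0$ for $z>0$ and $i\le d$.
Define $Y_t\in\R^d$ by $Y_t(1)=\sigma_t^2$ and
$$
Y_t(i)=\sum_{j=i}^dc_j(\xi_{t+i-1-j})\,\sigma^2_{t+i-1-j},\qquad 2\le i\le d .
$$
Let $A(z)$ be the matrix with $A(z)e_1=(c_1(z),\ldots,c_d(z))^T$ and
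$A(z)e_{i+1}=e_i$. Then $|\det A(z)|=c_d(z)$ and
$$
Y_{t+1}=g(\xi_t)Y_t,\qquad\mbox{where}\quad g(z)y=A(z)y+e_1 .
$$
Let $\pi$ be the law of $Y_0$. The nonnegative series
$\sum_{t\ge0}A(\xi_{-1})\cdots A(\xi_{-t})e_1$ is bounded by $Y_0$. Since
$A(z)e_{i+1}=e_i$, the matrix products tend to zero almost surely. Their
Lyapunov exponent is therefore negative \cite[Lemma 3.4]{BP}, and the series
equals $Y_0$. By (H1), the norm of some fixed product has a moment of small
order that is less than one. Hence, for some $a_0\in(0,1)$ and $a_1>0$,
\begin{equation}\label{contr}
\Exp\|A(\xi_t)\cdots A(\xi_1)\|^{a_0}=O(e^{-a_1t}),\qquad \Exp|Y_0|^{a_0}<\infty .
\end{equation}

We regard an affine map $g$ as a $(d+1)\times(d+1)$ matrix and write $A_g$ for
its linear part. Let $\calG=SL_d(\R)\ltimes\R^d$, let $\fg$ be its Lie algebra,
and let $\ft\subset\fg$ be the subalgebra of translations. The only ideals of
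$\fg$ are $0,\ft,\fg$, and the same is true after complexification. Put
$n_0=d^2+d$.

\begin{lem}\label{zar}
For $m\ge n_0$, the Zariski closure of $\{g(z_m)\cdots g(z_1):z_i>0\}$ contains
$\calG g(1)^m$.
\end{lem}
\pf Put $g_0=g(1)$ and $A=A(1)$. Let $Z_n$ be the Zariski closure of
$\{g(z_n)\cdots g(z_1)g_0^{-n}\}$ in the complex affine group. These varieties
are irreducible and increasing, and $Z_{n+j}$ is the closure of
$Z_jg_0^jZ_ng_0^{-j}$. Counting dimensions shows that $Z_n$ equals a fixed $Z$
for $n\ge n_0$, that $g_0Zg_0^{-1}=Z$, and that $xZ=Z$ for $x\in Z$. So $Z$ is a
connected algebraic group normalized by $g_0$.

Let $u=(\alpha_1,\ldots,\alpha_d)^T$. We have
$A(z)A^{-1}=I+(z-1)ue_1^TA^{-1}$. Hence the Lie algebra $\mathfrak z$ of the
linear parts of $Z$ contains the rank one matrices $u_jv_j$, $j\in\Z$, where
$u_j=A^ju$ and $v_j=e_1^TA^{-j-1}$. The $v_j$ span the dual space, by the form
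of $A$. The $u_j$ span $\CC^d$. Otherwise some left eigenvector of $A$,
necessarily of the form $(x^{d-1},\ldots,x,1)$, would annihilate $u$. This gives
$\sum\alpha_ix^{d-i}=0$ and $x^d=\sum\beta_ix^{d-i}$, contrary to (H3).

A nonzero $\mathfrak z$-invariant subspace thus contains some $u_j$. Since
$v_{j-1}u_j=\alpha_1\ne0$, it contains $u_{j-1},u_{j-2},\ldots$, and so equals
$\CC^d$. By Cartan's classification \cite{GQS}, an irreducible complex linear
Lie algebra containing a rank one matrix is $\mathfrak{sl}_d$ or
$\mathfrak{sp}_d$, possibly with the scalars added. Suppose that the symplectic
case occurs with $d=2e\ge4$. Then $A$ multiplies the symplectic form by some
$\zeta\in\CC$. Its characteristic polynomial $x^d-\sum c_i(1)x^{d-i}$ therefore
satisfies $c_{e+1}(1)=\zeta c_{e-1}(1)$ and $-c_d(1)=\zeta^e$. This is impossible
for positive $c_i(1)$. Hence $\mathfrak z\supset\mathfrak{sl}_d$.

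The translations in $Z$ form an $SL_d$-invariant subspace, and it remains to
show that it is nonzero. If it were zero, $Z$ would be reductive, and would
have a fixed point $y$ by complete reducibility. This point is unique, so $g_0$
fixes it as well. Then $g(z)y=y$ for all $z$, which forces $y(1)=0$. Next we get
$y(d)=\cdots=y(2)=0$, and finally $y(1)=1$, a contradiction. \eop

\subsection{Spectral gap on discrete spaces}
Let $T=(2M)^{1/s}$. Call $\varepsilon_t$ {\it good} if
$1/T\le|\varepsilon_t|\le T$; this has probability at least $1/2$. Let $\mu$ be
the conditional law of $\varepsilon^2$ given that $\varepsilon$ is good,
multiplied by $c_d(z)^{-1/2}$ and normalized to have mass one. We call the
finitely many points of its support {\it letters}. The atoms of $\mu$ are at
most $CN^{-\kappa}$.

Let $\wp$ be the prime dividing $N$ and $|\cdot|_\wp$ the $\wp$-adic absolute
value. For a matrix, $|\cdot|_\wp$ is the maximum over the entries. The height
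of a fraction is the larger of the absolute values of its numerator and
denominator. A nonzero rational of height at most $N^C$ has $\wp$-adic absolute
value in $[N^{-C},N^C]$. At most $3TN^{\kappa/2}$ points of
$N^{-1}\Z\cap[-T,T]$ have denominator at most $N^{\kappa/2}$. Therefore
\begin{equation}\label{large}
\mu\{z:|z|_\wp\le N^\kappa\}\le CN^{-\kappa/2}.
\end{equation}

Let $\Phi$ be a nonzero polynomial of bounded degree, evaluated at a bounded
number of independent letters with law $\mu$. We shall use two facts.
\begin{itemize}
\item[(Z1)] $P(\Phi=0)\le CN^{-\kappa}$.
\item[(Z2)] If the coefficients $\Phi_i$ are rational matrices, then
$P(|\Phi|_\wp<N^{-C}\max_i|\Phi_i|_\wp)\le CN^{-\kappa}$.
\end{itemize}
To prove them, substitute the letters one at a time. If the degree in the
current variable is $e$, Lagrange's formula recovers the coefficients from the
values at any $e+1$ letters, with weights of height at most $N^C$. So at most
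$e$ letters annihilate the polynomial, or reduce its largest coefficient by a
factor exceeding $N^C$.

Let $\nu$ be the law of $g=g(z_m)\cdots g(z_1)$, where the $z_i$ are independent
with law $\mu$ and $m$ is chosen below. Let $\Gamma$ be the group of invertible
rational affine maps. If $\Gamma$ acts on a set $S$, let $\|\nu\|_S$ be the norm
of the averaging operator on $\ell^2(S)$. Thus
$$
\|\nu\|_S=\sup\ \Exp\sum_{x\in S}\varphi_1(x)\varphi_2(gx),
$$
the supremum being over nonnegative unit vectors $\varphi_1,\varphi_2$. If there
is an equivariant map $S\to S'$, the Cauchy--Schwarz inequality on its fibres
gives $\|\nu\|_S\le\|\nu\|_{S'}$. The group $\Gamma$ acts on $PGL_d(\Q)$ through
left multiplication by $A_g$.

\begin{lem}\label{reg}
There is $m$ with $n_0<m\le C$ such that
$\|\nu\|_{PGL_d(\Q)}\le CN^{-\kappa/4}$.
\end{lem}
\pf Let $\Ad_0(x)$ be the matrix of conjugation by $x$ on $\mathfrak{sl}_d$, and
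put $\Theta(x)=|\Ad_0(x)|_\wp$. We show that, for every $x$ and either sign,
\begin{equation}\label{up}
P\big(\Theta(g^{\pm1}x)\le\Theta(x)\big)\le CN^{-\kappa/2}.
\end{equation}
Write $A_g^{\pm1}=G_2^{\pm1}G_1^{\pm1}$, where $G_1$ is a product of $n_0$ of the
matrices $A(z_i)$ and $G_2$ is the product of the others.

By Lemma \ref{zar} and Burnside's theorem, the coefficients of the matrix
polynomial $\Phi=(\det G_1)\Ad_0(G_1^{\pm1})$ span all endomorphisms of
$\mathfrak{sl}_d$. By Cramer's rule, each matrix unit is a combination of them
with weights of height at most $N^C$. So, for rational matrices $R$ and $R'$,
some coefficient of $R\Phi R'$ has size at least $N^{-C}|R|_\wp|R'|_\wp$.
Conditioning on $G_2$ and using (Z2), we get
\begin{equation}\label{loss}
\Theta(g^{\pm1}x)\ge N^{-C_0}\,\Theta(G_2^{\pm1})\,\Theta(x)
\end{equation}
outside an event of probability $CN^{-\kappa}$. The constant $C_0$ does not
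depend on $m$.

Suppose next that $|z_j|_\wp>N^\kappa$ for all $j$, and put $D=MN^{\kappa/4}$. By
(H3),
$$
|c_i(z_j)|_\wp\le D|z_j|_\wp,\qquad |c_1(z_j)|_\wp\ge|z_j|_\wp/D,\qquad
|z_j|_\wp/D^3\ge N^{\kappa/5}.
$$
Expand the trace of $G_2$ as a sum over closed paths. One term is
$\prod_jc_1(z_j)$. Every other term arises from it by replacing some disjoint
cyclic runs $c_1(z_j)\cdots c_1(z_{j+i-1})$, $i\ge2$, with $c_i(z_j)$. Each
replacement strictly decreases the absolute value. Hence
$$
|{\rm tr}\,G_2|_\wp\ge\prod_j\frac{|z_j|_\wp}{D},\qquad
|\det G_2|_\wp^{1/d}\le\prod_j(D|z_j|_\wp)^{1/2}.
$$
The ratios of eigenvalues of $G_2$ are eigenvalues of both $\Ad_0(G_2)$ and its
inverse. Consequently
$$
\Theta(G_2^{\pm1})\ge|{\rm tr}\,G_2|_\wp\,|\det G_2|_\wp^{-1/d}
\ge N^{\kappa(m-n_0)/10}.
$$
Fix $m>n_0+10C_0/\kappa$. Then (\ref{large}) and (\ref{loss}) imply (\ref{up}).

We conclude as in the averaging argument of Powers \cite{Powers}. Split
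$\Exp\sum_x\varphi_1(x)\varphi_2(gx)$ according to whether
$\Theta(gx)\le\Theta(x)$ or not. The first part is at most $CN^{-\kappa/4}$ by
Cauchy--Schwarz and (\ref{up}). For the second, substitute $x'=gx$ and use
(\ref{up}) for $g^{-1}$. \eop

From now on $m$ is fixed. Let $\calX$ be the set of complex subspaces of
$\fg_\CC$ other than $0,\ft_\CC,\fg_\CC$. The group $\Gamma$ acts on $\calX$ by
the adjoint representation $\Ad$. Uniform gaps for algebraic actions of this
kind are studied in \cite{BB}; we need a bound that decreases as a power of
$N$.

\begin{lem}\label{grass}
$\|\nu\|_\calX\le N^{-c}$.
\end{lem}
\pf Let $D=(\dim\fg)^2+1$. By Jensen's inequality,
\begin{equation}\label{tensor}
\Big(\Exp\sum_x\varphi_1(x)\varphi_2(gx)\Big)^D\le
\Exp\sum_{x_1,\ldots,x_D}\prod_{i=1}^D\varphi_1(x_i)\varphi_2(gx_i).
\end{equation}
Call a tuple {\it rigid} if every element of its stabilizer in $\Gamma$ has a
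scalar linear part. Rigid tuples form an invariant set. Choosing a base point
in each orbit maps this set equivariantly to $PGL_d(\Q)$. By Lemma \ref{reg},
its contribution to (\ref{tensor}) is at most $CN^{-\kappa/4}$.

For each tuple $\bar x$ that is not rigid, choose $h(\bar x)\in\Gamma$ that fixes
it and has a nonscalar linear part. The linear space of endomorphisms
preserving $x_1,\ldots,x_j$ decreases with $j$, so it is the same for $j$ and
$j+1$ for some $j<D$. If $(x_1,\ldots,x_D)$ is not rigid, it follows that
$h(x_1,\ldots,x_j)$ fixes $x_{j+1}$.

Consider the terms of (\ref{tensor}) with this property for a given $j$. The
sums over $x_{j+2},\ldots,x_D$ are at most one. Apply Cauchy--Schwarz first in
$x_{j+1}$, and then jointly in $g$ and $(x_1,\ldots,x_j)$. The square of the
contribution is then at most
$$
\sup_h\ \Exp\sum_{x:\,hx=x}\varphi_2(gx)^2\le\sup_{h,x}P(ghg^{-1}x=x),
$$
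where $A_h$ is not scalar and $x\in\calX$.

After clearing denominators, the last event is given by polynomial equations of
bounded degree in the letters. Suppose that they all hold identically. By Lemma
\ref{zar}, all $\calG$-conjugates of $h'=g(1)^mhg(1)^{-m}$ fix $x$. So do the
commutators of $h'$ with elements of $\calG$. These generate an arcwise
connected normal subgroup of $\calG$ which does not consist of translations,
and which is therefore $\calG$. Then $x$ is an ideal, a contradiction. By (Z1),
the probability is at most $CN^{-\kappa}$. \eop

\subsection{Non-concentration near subgroups}
Give $\calG$ a left invariant Riemannian metric. Let $B_r$ be the open ball of
radius $r$ about the identity. The letter $L$ will denote a proper connected
Lie subgroup of $\calG$. Let $\tilde\nu$ be the law of $g^{-1}g'$, where $g$ and
$g'$ are independent with law $\nu$.

\begin{lem}\label{nc}
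There are constants $C_1,\kappa_1>0$, independent of $N$, such that
$$
\tilde\nu^{*l}(xLB_r)\le Nr^{\kappa_1}
$$
for all $l\ge1$, all $r\ge N^{-C_1l}$, all $L$, and all invertible real affine
maps $x$.
\end{lem}
\pf Let $\calT$ be the algebra of endomorphisms of $\fg$ that preserve $\ft$.
The span of $\Ad(L)$ is a proper subspace of $\calT$. Indeed, it preserves the
Lie algebra of $L$; and if that algebra is $0$ or $\ft$, it acts by scalars on
$\fg/\ft$.

Every proper unital subalgebra of $\calT_\CC$ preserves some element of $\calX$.
To see this, consider a subalgebra that preserves none. Then $\ft_\CC$ and
$(\fg/\ft)_\CC$ are simple modules of different dimensions, so the subalgebra
maps onto the product of their endomorphism algebras. The kernel is a
sub-bimodule of ${\rm Hom}((\fg/\ft)_\CC,\ft_\CC)$, and is therefore zero or the
whole space. If it were zero, the subalgebra would be semisimple and would
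preserve a complement of $\ft_\CC$. Hence the subalgebra is $\calT_\CC$.

Now let $r=N^{-C_1l}$, $D=\dim\calT$, and
$E=xLB_r\cap{\rm supp}\,\tilde\nu^{*l}$, which we may assume nonempty. Then
$E^{-1}E\subset B_rLB_r$. If $h$ is a product of $D$ elements of $E^{-1}E$, then
$\Ad(h)$ has norm at most $C^l$ and lies within $C^lr$ of $\Ad(L)$. Its entries
are rational, with a common denominator at most $N^{Cl}$. The determinant of
any $D$ such vectors of $\calT$ is thus at most $C^lr$ in absolute value, and has
denominator at most $N^{Cl}$. For a suitable $C_1$ it must vanish.

Since $E^{-1}E$ contains the identity, these vectors span the algebra generated
by $\Ad(E^{-1}E)$. That algebra is therefore proper, and preserves some
$x_0\in\calX$. All elements of $E$ send $x_0$ to the same point, so
$$
\tilde\nu^{*l}(E)\le\|\nu\|_\calX^{2l}\le N^{-cl},
$$
where we may take $c\le1$. This bound is uniform in $x$, so it persists under
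further convolution on the left. Thus
$\tilde\nu^{*l}(xLB_{N^{-C_1j}})\le N^{-cj}$ for $0\le j\le l$. The lemma follows
with $\kappa_1=c/C_1$. \eop

\subsection{Flattening}\label{s.flat}
The group $\calG$ is perfect and unimodular. Write $|E|$ for Haar measure and
$\calN(E,r)$ for the least number of $r$-balls covering $E$. We need the
following two results.
\begin{itemize}
\item[(P)] (He and de Saxc\'e \cite[Theorem 2]{HS}, applied to $\calG$.) There is
$r_0>0$, and for each $\kappa'>0$ there is $\tau_0>0$, such that the following
holds for small $\Delta$. Let $E\subset B_{2r_0}$ satisfy
\begin{itemize}
\item[(i)] $\calN(E,\Delta)\le\Delta^{\kappa'-\dim\calG}$;
\item[(ii)] $\calN(\{A_g:g\in E\},r)\ge\Delta^{\tau_0}r^{-\kappa'}$ for all
$r\ge\Delta$;
\item[(iii)] for every $L$, some point of $E$ is at distance greater than
$\Delta^{\tau_0}$ from $L$.
\end{itemize}
Then $\calN(EEE,\Delta)\ge\Delta^{-\tau_0}\calN(E,\Delta)$.
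\item[(T)] (Tao \cite[Section 5]{Tao}.) Let $S,S'$ be nonempty bounded open sets
with $\|1_S*1_{S'}\|^2\ge R^{-1}|S|^{3/2}|S'|^{3/2}$, where $R\ge2$. Then there
are a symmetric open set $V$ and $x\in\calG$ such that $V^2$ is covered by $R^C$
left translates of $V$, $|V|\le R^C|S|$, and $|S\cap xV|\ge R^{-C}|S|$.
\end{itemize}
For a probability measure $\omega$ on $\calG$, let
$\omega_\Delta(x)=\omega(xB_\Delta)/|B_\Delta|$. This is the density of $gh$,
where $g$ has law $\omega$ and $h$ is independent and uniform on $B_\Delta$. The
next lemma is the flattening step of \cite{BG}; we give the proof for our
group.

\begin{lem}\label{flat}
Given $\kappa_1,\theta>0$, there are $\tau>0$ and an integer $k_1$ such that the
following holds for small $\Delta$. If $\omega$ is supported in $B_{r_0/k_1}$ and
\begin{equation}\label{NC}
\omega(xLB_r)\le\Delta^{-\tau}r^{\kappa_1}\qquad
\mbox{for all $x$, $L$ and $r\ge\Delta$},
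\end{equation}
then $\|(\omega^{*k_1})_\Delta\|\le\Delta^{-\theta}$.
\end{lem}
\pf Convolution powers of $\omega$ inherit (\ref{NC}), and
$\|(\omega^{*j})_\Delta\|$ is nonincreasing in $j$. Also
$\|\omega_\Delta\|^2\le C\Delta^{-\dim\calG}$. For measures on $B_{r_0}$ we have
$\omega^{*2}(xB_\Delta)\le\int_{xB_{C\Delta}}\omega_\Delta*\omega_\Delta$, whence
$\|(\omega^{*2})_\Delta\|\le C\|\omega_\Delta*\omega_\Delta\|$. It therefore
suffices to prove the following claim for small $\tau$, and to apply it a
bounded number of times. If $\omega$ is supported in $B_{r_0}$, satisfies
(\ref{NC}), and $W=\|\omega_\Delta\|^2\ge\Delta^{-2\theta}$, then
$\|\omega_\Delta*\omega_\Delta\|^2\le\Delta^\tau W$.

Suppose that the claim fails. Write $a\lesssim a'$ for
$a\le\Delta^{-C\tau}a'$, with $C$ independent of $\tau$, and $a\approx a'$ when
both inequalities hold. The sets $S_v=\{\omega_\Delta>v\}$ are open, and
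$$
\omega_\Delta\le1_{B_{2r_0}}+\sum_{v=1,2,4,\ldots}v1_{S_v},\qquad
v|S_v|\le1,\qquad v^2|S_v|\le W.
$$
The sum has at most $C\log(1/\Delta)$ nonzero terms. Hence
$\|v1_{S_v}*v'1_{S_{v'}}\|^2\gtrsim W$ for some $v,v'$. Young's inequality, used
in both orders, gives $v\approx v'\approx W$ and
$|S_v|\approx|S_{v'}|\approx1/W$. So (T) applies with $R\approx1$. It provides
$V$ and $x$ with $|V^7|\lesssim1/W$ and $|V_0|\gtrsim1/W$, where
$V_0=V\cap x^{-1}S_v$.

On $S_vB_{C\Delta}$ we have $\omega_{(C+1)\Delta}\ge cv$, so
$|V_0B_{C\Delta}|\lesssim1/W$. The convolution of the indicators of
$V^6V_0^{-1}$ and $V_0B_{C\Delta}$ is at least $|V_0|$ on $V^6B_{C\Delta}$.
Integrating, we get
$$
|V^6B_{C\Delta}|\le|V^7|\,|V_0B_{C\Delta}|/|V_0|\lesssim1/W .
$$

Put $E_0=xVB_\Delta\cap{\rm supp}\,\omega$. Then
$\omega(E_0)\ge\int_{xV_0}\omega_\Delta\gtrsim1$ and
$E_0B_\Delta\supset xV_0$. Choose $x_0\in E_0$ and let
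$E=x_0^{-1}E_0\subset B_{2r_0}\cap B_\Delta V^2B_\Delta$. Since $E$ is bounded,
$E^3B_\Delta\subset V^6B_{C\Delta}$. Thus
\begin{equation}\label{tripling}
\calN(E,\Delta)\approx\calN(E^3,\Delta)\approx\Delta^{-\dim\calG}/W .
\end{equation}

We apply (P) with $\kappa'=\min(\kappa_1,\theta)$, taking $\tau$ small.
Condition (i) follows from (\ref{tripling}). Condition (ii) follows from
$\omega(x_0E)\gtrsim1$ and (\ref{NC}), with $L$ the group of translations.
Condition (iii) follows in the same way, using (\ref{NC}) with
$r=2\Delta^{\tau_0}$. The conclusion of (P) contradicts (\ref{tripling}). \eop

\subsection{Spectral gap at high frequencies}
The formula $U_g\varphi=|\det A_g|^{-1/2}\varphi\circ g^{-1}$ defines a unitary
representation of the affine group on $L^2(\R^d)$. Put
$U(\nu)=\int U_g\,\nu(dg)$ and $\|\varphi\|_*=\|(1+|y|)\nabla\varphi\|$.

\begin{prop}\label{gap}
For each $J\ge1$ there is $c_0>0$, independent of $N$, with the following
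property. Let $N$ be large (also in terms of $J$), and then let $\lambda$ be
large. If $\varphi$ is a Schwartz function with $\hat\varphi(\eta)=0$ for
$|\eta|<\lambda$, then
$$
\|U(\nu)\varphi\|\le N^{-c_0}\big(\|\varphi\|+\lambda^{-J}\|\varphi\|_*\big).
$$
\end{prop}
\pf Normalize so that the expression in parentheses equals one. Apply
Plancherel's theorem in the translation part of $h\in\calG$. For a compact set
$S\subset SL_d(\R)$ this gives
\begin{equation}\label{coef}
\int_{B_{2r_0}}|\langle U_h\varphi,\varphi\rangle|^2dh\le
C\int|\hat\varphi(\eta)|^2\int_S|\hat\varphi(A^T\eta)|^2\,dA\,d\eta\le C\lambda^{-d}.
\end{equation}
For the last step, note that $A\mapsto A^T\eta$ is a submersion because $d\ge2$.
The image of Haar measure on $S$ thus has density at most $C|\eta|^{-d}$.

Let $l$ be the least integer with $\Delta:=N^{-C_1l}\le\lambda^{-J-1}$. Then
$\Delta\ge\lambda^{-J-2}$ for large $\lambda$. Take $\tau$ and $k_1$ from Lemma
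\ref{flat} with $\theta=1/(2J+4)$.

On the support of $\tilde\nu^{*l}$, the determinant depends only on the total
exponent of each letter. The number of its values is therefore bounded by a
polynomial in $l$, for fixed $N$. The matrices in this support and their
inverses have norms at most $C^l$. Partition the support by the value of the
determinant, and by cubes of side $(2C)^{-l}$ in the space of matrices. For
large $l$, any $g,g'$ in one class satisfy $g^{-1}g'\in B_{r_0/k_1}\subset\calG$.
The number of classes is at most $C^l$, with a new $C$, and this is at most
$\Delta^{-\tau/4}$ because $N$ is large. The classes of mass less than
$\Delta^{\tau/2}$ have total mass at most $\Delta^{\tau/4}$.

Let $\nu_0$ be the conditional law on one of the other classes, and let $\omega$
be the law of $g^{-1}g'$ for independent $g,g'$ with law $\nu_0$. By Lemma
\ref{nc}, $\omega$ satisfies (\ref{NC}). For $h\in B_\Delta$ we have
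$\|U_h\varphi-\varphi\|\le C\Delta\|\varphi\|_*\le C/\lambda$. Also
$U(\omega)=U(\nu_0)^*U(\nu_0)$ is a positive operator. Jensen's inequality for
its spectral measure, Lemma \ref{flat} and (\ref{coef}) yield
\begin{align*}
\|U(\nu_0)\varphi\|^{2k_1}&\le\langle U(\omega^{*k_1})\varphi,\varphi\rangle
\le\int(\omega^{*k_1})_\Delta(h)\,|\langle U_h\varphi,\varphi\rangle|\,dh+C/\lambda\\
&\le C\Delta^{-\theta}\lambda^{-d/2}+C/\lambda\le C\lambda^{-1/2}.
\end{align*}
Use Jensen's inequality again and sum over the classes:
$$
\|U(\nu)\varphi\|^{2l}\le\|U(\tilde\nu^{*l})\varphi\|
\le\Delta^{\tau/4}+C\lambda^{-1/(4k_1)}\le\Delta^{\tau'} .
$$
Here $\tau'>0$ does not depend on $N$. Taking roots proves the proposition with
$c_0=C_1\tau'/2$. \eop

\subsection{Smoothing by the transition operator}
Split $nm$ consecutive innovations into $n$ blocks of length $m$. Call a block
good if all its innovations are good, and bad otherwise. We have
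$\|g(z)^{\pm1}\|\le C_2(z+1/z)$ for a constant $C_2\ge1$. Let $\Omega_n$ be the
event that at least $2^{-m-1}n$ blocks are good, and that the product of
$C_2(\xi_t+1/\xi_t)$ over all times in bad blocks is at most $K_0^n$. By (H1) and
the inequalities of Hoeffding and Markov, we can choose $K_0$, independent of
$N$, so that
\begin{equation}\label{Omega}
P(\Omega_n^c)\le2e^{-cn}.
\end{equation}
There is then $K\ge2$, independent of $N$, such that on $\Omega_n$ the product
over all $nm$ times is at most $K^n$. In particular, every partial composition
of the maps $g(\xi_t)$, and its inverse, has norm at most $K^n$.

Let $g_*w$ be the image of a signed measure $w$ under $g$. On densities,
$g_*=|\det A_g|^{-1/2}U_g$. Take $g$ to be the composition of all $nm$ maps. Let
$\Pi$ be the conditional expectation of $g_*$, given the positions of the bad
blocks and the innovations in them. Thus $\Exp\Pi$ is the $nm$-step transition
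operator. By the definition of $\mu$, the operator $\Pi$ is a product of $n$
factors: a good block contributes $C_3U(\nu)$, with $C_3\le C$, and a bad block
contributes the image under a single affine map.

Choose a Schwartz function $\chi$ with $\hat\chi=1$ on $\{|\eta|\le1\}$ and
$\hat\chi=0$ on $\{|\eta|\ge2\}$. Put $\chi_\lambda(y)=\lambda^d\chi(\lambda y)$
and $\psi_\lambda=\chi_{2\lambda}-\chi_\lambda$. From now on $\lambda$,
$\lambda'$ and $\Lambda$ are powers of $2$. Let $n=n(\lambda)$ be the largest
integer with $K^{2n}\le\lambda$, and let $b=2k+3d$.

\begin{lem}\label{smooth}
Let $\lambda$ be large, and let $w$ be a finite signed measure supported in
$\{|y|\le\lambda\}$. On $\Omega_n$,
\begin{align}
\|(\Pi w)*\psi_\Lambda\|&\le\lambda^{-b}\|w\|_1
&&\mbox{for }\Lambda\in\{\lambda^2,2\lambda^2\},\label{s1}\\
\|\Pi w-(\Pi w)*\chi_{\lambda^2}\|&\le\lambda^{-b}\|w\|
&&\mbox{if }w\in L^2.\label{s2}
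\end{align}
The $L^1$ norm of each function on the left is at most $C\lambda^d$ times its
$L^2$ norm, plus $C\lambda^{-1}\|w\|_1$.
\end{lem}
\pf Take $\lambda'\ge\lambda$ and $\varphi_0=w*\psi_{\lambda'}$. Let $\varphi_j$
be the result of applying the first $j$ factors of $\Pi$ to $\varphi_0$. Its
Fourier transform is supported in
\begin{equation}\label{annulus}
K^{-n}\lambda'\le|\eta|\le4K^n\lambda',
\end{equation}
and so vanishes for $|\eta|<(\lambda')^{1/2}$. A change of variables gives
$$
\|\varphi_j\|_*\le CK^{n(2+d/2)}\|\varphi_0\|_*\le C(K^n\lambda')^{2+d/2}\|w\|_1 .
$$
Any collection of bad blocks multiplies the $L^2$ norm by at most $K^{nd/2}$. At
each good block we apply Proposition \ref{gap}, with frequency bound
$(\lambda')^{1/2}$ and $J=4b+2d+10$. We obtain
\begin{align}
\|\Pi\varphi_0\|&\le K^{nd/2}\Big((C_3N^{-c_0})^{2^{-m-1}n}\|\varphi_0\|
+n(\lambda')^{-J/2}\max_j\|\varphi_j\|_*\Big)\nonumber\\
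&\le\lambda^{-3b}\|w*\psi_{\lambda'}\|+(\lambda')^{-2b}\|w\|_1 .\label{piece}
\end{align}
The last step holds for large $N$, since $\lambda<K^{2n+2}$ and $K,m,c_0$ do not
depend on $N$.

Decompose $w=w*\chi_\lambda+\sum_{\lambda'\ge\lambda}w*\psi_{\lambda'}$. The
Fourier transform of $\Pi(w*\chi_\lambda)$ is supported in
$\{|\eta|\le2\lambda^{3/2}\}$, so this term contributes to neither (\ref{s1}) nor
(\ref{s2}). By (\ref{annulus}), only terms with $\lambda'\le\lambda^3$ contribute
to (\ref{s1}). As $\|w*\psi_{\lambda'}\|\le C(\lambda')^{d/2}\|w\|_1$, summing
(\ref{piece}) proves (\ref{s1}).

Each frequency belongs to at most $Cn$ of the sets (\ref{annulus}). By
Plancherel's theorem, the square of the left side of (\ref{s2}) is at most
$$
Cn\sum_{\lambda'\ge\lambda}\|\Pi(w*\psi_{\lambda'})\|^2
\le Cn\big(\lambda^{-6b}\|w\|^2+\lambda^{-4b}\|w\|_1^2\big).
$$
Since $\|w\|_1^2\le C\lambda^d\|w\|^2$, this proves (\ref{s2}).

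Finally, $\Pi w$ is supported in $\{|y|\le2\lambda^{3/2}\}$. The $L^1$ bounds
follow from Cauchy--Schwarz on $\{|y|\le\lambda^2\}$, and from the rapid decay of
$\chi$ outside this ball. \eop

\subsection{Conclusion of the proof of Theorem \ref{main}}
Call a quantity {\it negligible} if it is $O(\lambda^{-a})$ for some $a>0$. By
(\ref{contr}) and (\ref{Omega}), both $\pi(|y|>\lambda)$ and $P(\Omega_n^c)$ are
negligible.

\subsubsection{Existence of a density}
Let $w$ be the restriction of $\pi$ to $\{|y|\le\lambda\}$, and put
$\pi'=\Exp(1_{\Omega_n}\Pi w)$. By stationarity, $\|\pi-\pi'\|_1$ is negligible.
By Lemma \ref{smooth}, so is $\|\pi*\psi_\Lambda\|_1$ for
$\Lambda\in\{\lambda^2,2\lambda^2\}$. Summing over $\Lambda$, we find that $\pi$
has a density $\rho$ and that $\|\rho-\rho*\chi_\lambda\|_1$ is negligible. Since
$|\rho*\chi_\lambda|\le C\lambda^d$, we have
$\pi(\rho>2C\lambda^d)\le2\|\rho-\rho*\chi_\lambda\|_1$. Hence $\pi(\rho>\lambda)$
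is negligible too. As $X_1=\varepsilon_1Y_1(1)^{1/2}$, with $\varepsilon_1\ne0$
independent of $Y_1$, the variable $X_1$ has a density.

\subsubsection{Strong mixing}
For $E\in\sigma(\varepsilon_j,j<0)$ and $t\ge0$, let $w_t$ be the density of
$P(E,\,Y_t\in\cdot)-P(E)\pi$. Then $|w_t|\le\rho$, and the Markov property gives
$$
\alpha_X(t+1)\le\sup_E\|w_t\|_1 .
$$
All estimates below are uniform in $E$. Let $t\ge nm$, and put
$w=w_{t-nm}1_{\{|y|\le\lambda,\ \rho\le\lambda\}}$. Then $\|w\|^2\le\lambda$, and
$\|w_t-\Exp(1_{\Omega_n}\Pi w)\|_1$ is negligible. By Lemma \ref{smooth},
$\|w_t-w_t*\chi_{\lambda^2}\|_1$ is negligible.

To treat the remaining part, put $\tilde Y_t=g(\xi_{t-1})\cdots g(\xi_0)0$. This
vector is independent of $E$, so
$$
w_t*\chi_{\lambda^2}=\Exp\Big[(1_E-P(E))
\big(\chi_{\lambda^2}(\cdot-Y_t)-\chi_{\lambda^2}(\cdot-\tilde Y_t)\big)\Big].
$$
Since $Y_t-\tilde Y_t=A(\xi_{t-1})\cdots A(\xi_0)Y_0$, (\ref{contr}) yields
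$$
\|w_t*\chi_{\lambda^2}\|_1\le C\,\Exp\min(1,\lambda^2|Y_t-\tilde Y_t|)
=O(\lambda^2e^{-a_1t}).
$$
Choose $\lambda$ of order $e^{a_2t}$, with $a_2>0$ so small that $nm\le t$ and
$2a_2<a_1$. Both parts then decrease geometrically in $t$. This proves (a).

\subsubsection{Smoothness}
Assume now that $1/M\le|\varepsilon|\le M$. All blocks are good, so $\Omega_n$ is
certain and $\Pi$ is the transition operator. The measure $\pi-\pi'$ is carried
by $\{|y|\ge\lambda^{1/2}-1\}$. Let $R\ge1$, $\lambda\ge16R^2$ and
$\Lambda\in\{\lambda^2,2\lambda^2\}$. By the rapid decay of $\chi$, the
derivatives of $(\pi-\pi')*\psi_\Lambda$ of order at most $k$ are
$O(\lambda^{-1})$ on $\{|y|\le R\}$, uniformly in $R$. By (\ref{s1}) and Fourier
inversion, those of $\pi'*\psi_\Lambda$ are
$O(\lambda^{2k+d-b})=O(\lambda^{-1})$. Sum over $\Lambda$ and use
$|\pi*\chi_{\lambda^2}|\le C\lambda^{2d}$ for the first admissible $\lambda$. This
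gives
\begin{equation}\label{rho}
\rho\in C^k(\R^d),\qquad\rho(y)=O\big((1+|y|)^{4d}\big).
\end{equation}
All $c_j(\xi_t)$ now lie between two positive constants, and
$\sigma_t^2\ge c_j(\xi_{t-j})\sigma_{t-j}^2$ for $j\le d$. Hence
$0\le Y_t(i)\le CY_t(1)$. Integrating out the other coordinates shows that
$\sigma_t^2$ has a $C^k$ density, which vanishes below $1$. Since $\varepsilon$
takes finitely many values, $f\in C^k(\R)$.

\subsubsection{The Bahadur--Kiefer representation}
As in \cite{Kulik}, the essential point is a variance bound for increments of
the empirical process. Let $I$ be a subinterval of a fixed bounded interval,
with small length $|I|$. If $X_t\in I$, then $Y_t$ belongs to a set $S$ of
Lebesgue measure $|S|=O(|I|)$, contained in a ball that does not depend on $I$.

For large $\lambda$ and $t\ge nm$, let $w$ be the density of
$P(X_{-1}\in I,\ Y_{t-nm}\in\cdot)$, restricted to $\{|y|\le\lambda\}$. Points
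outside this ball cannot reach $S$ in $nm$ steps. We have $\|w\|_1=O(|I|)$ and,
by (\ref{rho}), $\|w\|^2=O(\lambda^{4d}|I|)$. Therefore (\ref{s2}) gives
\begin{align*}
P(X_{-1}\in I,\ X_t\in I)\le\int_S\Pi w
&\le\lambda^{-b}\|w\|\,|S|^{1/2}+C\lambda^{2d}\|w\|_1|S|\\
&=O\big(\lambda^{-1}|I|+\lambda^{2d}|I|^2\big).
\end{align*}
Take the largest $\lambda\le\min(K^{2t/m},|I|^{-1/(2d+1)})$. The bound becomes
$$
O\big((K^{-2t/m}+|I|^{1/(2d+1)})\,|I|\big),
$$
which also holds trivially for bounded $t$. Using it for $t\le\log^2(1/|I|)$, and
part (a) for larger $t$, we obtain
\begin{equation}\label{var}
v(I):=\sum_{t\in\Z}|\Cov(1_I(X_0),1_I(X_t))|=O(|I|).
\end{equation}

Let $n$ denote the sample size again. For geometrically strongly mixing
sequences, the Bernstein inequality of \cite[Theorem 2]{MPR} states that
$$
P\Big(\Big|\sum_{t=1}^n\big(1_I(X_t)-P(X_1\in I)\big)\Big|\ge x\Big)\le
2\exp\Big(-\frac{a_3x^2}{nv(I)+1+x\log^2n}\Big),
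$$
where $a_3>0$ depends only on the mixing rate. Put
$r_n=(n^{-1}\log\log n)^{1/2}$, and note that $nb_n^2/r_n=\log n$. Apply the
inequality and (\ref{var}), with $x$ a large multiple of $nb_n$, to intervals of
length $O(r_n)$ with endpoints in $b_n\Z$. The Borel--Cantelli lemma and
monotonicity give, for every fixed $R$,
\begin{equation}\label{incr}
\sup_{|x|\le R,\ |x-x'|\le Rr_n}|(F_n-F)(x)-(F_n-F)(x')|=O_{a.s.}(b_n).
\end{equation}
Under geometric strong mixing, $\sup_x|F_n(x)-F(x)|=O_{a.s.}(r_n)$ by the law of
the iterated logarithm of Philipp \cite{Philipp}. Since $f$ is positive near
$[Q(y_0),Q(y_1)]$, it follows that $Q_n-Q=O_{a.s.}(r_n)$ uniformly on
$[y_0,y_1]$. By (\ref{incr}), the jumps of $F_n$ on bounded sets are
$O_{a.s.}(b_n)$, so $F_n(Q_n(y))=y+O_{a.s.}(b_n)$. Now take $x=Q(y)$ and
$x'=Q_n(y)$ in (\ref{incr}), and use
$$
F(Q_n(y))=y+f(Q(y))(Q_n(y)-Q(y))+O_{a.s.}(r_n^2).
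$$
This gives (\ref{BK}) and completes the proof of (b). \eop

\subsection{Proof of Theorem \ref{one}}\label{s.one}
The argument is a version of the fact that amenable groups have no strongly
ergodic actions on nonatomic spaces; cf. \cite{Schmidt}.

First, $\sigma_0^2$ has no atoms. Otherwise its atoms of maximal mass would form
a finite set. By stationarity, this set is permuted by each of the maps
$x\mapsto\delta+(\beta_1+\alpha_1z)x$, where $z$ is an atom of $\varepsilon^2$.
These maps are increasing, so they fix every point of the set. Using two values
of $z$ we get $x=0$, whereas $\sigma_0^2\ge\delta$. It follows that $X_0^2$ has no
atoms either.

The maps just considered, together with the maps $x\mapsto zx$, generate a
countable solvable group $\Gamma_1$. For fixed $n$ we have $X_n^2=g(X_0^2)$, with
$g$ a random element of $\Gamma_1$. Given $\theta>0$, F{\o}lner's criterion
provides a finite set $\Phi\subset\Gamma_1$ such that
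$$
\Exp\,\frac{\#(\Phi g\cap\Phi)}{\#(\Phi g\cup\Phi)}>1-\theta .
$$

Divide $\R$ into intervals $[jr,(j+1)r)$. Attach to each of them a symmetric
random sign and a uniform random label, all independent. Let $\varphi(x)$ be the
sign of the interval with the smallest label among those that meet $\Phi x$.
Averaging over signs and labels, and letting $r\to0$, we get
$$
\Exp\,\varphi(x)\varphi(x')\to
\frac{\#(\Phi x\cap\Phi x')}{\#(\Phi x\cup\Phi x')} .
$$
Almost surely, $X_0^2$ is fixed by no element of $\Gamma_1$ other than the
identity. So the mean of this limit at $(X_0^2,X_n^2)$ exceeds $1-\theta$. At two
independent copies of $X_0^2$ the limit is zero almost surely. By bounded
convergence, there are $r$ and a choice of signs and labels for which
$\Cov(\varphi(X_0^2),\varphi(X_n^2))>1-\theta$. Since $\varphi=\pm1$, this gives
$4\alpha_X(n)>1-\theta$. The bound $\alpha_X(n)\le1/4$ always holds, and the
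theorem follows. \eop

\end{document}
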